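# Only Gaussian Noise Is Free: Statistical Efficiency of Denoising Score Matching with General Smooth Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Denoising Score Matching (DSM) can be run with any smooth noise distribution and any weighting of its loss. With Gaussian noise and the likelihood weighting, it is known to be as efficient as maximum likelihood. *Can a well-chosen weighting achieve the same for other noise?* We prove that it cannot, even if the weight is an arbitrary matrix function of the noisy input and the noise level. DSM attains the Cramér–Rao bound on every model if and only if the noise is Gaussian and the weighting is the likelihood weighting. For every smooth non-Gaussian noise with i.i.d. coordinates, the worst-case efficiency of every weighting is $O(d^{-1/8})$ in dimension $d$. In fixed dimension, Gaussian tails suffice for efficiency up to a constant, and under a monotonicity condition they are necessary. The sufficiency rests on a square function inequality that holds for arbitrary data distributions. Finally, we classify what changes when the derivative of the log-density in the noise level is matched too. Exactly one more family of symmetric noise then becomes fully efficient: the Student $t$ family.

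## 1 INTRODUCTION

DSM fits a model to the score of noise-perturbed data by regressing on the score of the perturbation kernel (Vincent, 2011). Its user makes two choices: the noise distribution and the weighting of the loss. Zhang et al. (2025) ask whether DSM comes at no statistical cost. They show that its targets are heteroscedastic for general smooth noise, derive Godambe weights to correct this, and recover the usual $\sigma^2$ weight as an approximation.

This leaves open how good the weighted estimator is. The natural benchmark is the Cramér–Rao bound for the clean data. Chewi et al. (2025) show that Gaussian noise with the likelihood weighting attains it. To our knowledge, no corresponding result, positive or negative, is known for general noise and general weights. Non-Gaussian noise is nevertheless in use (Deasy et al., 2021; Pandey et al., 2024). Jolicoeur-Martineau et al. (2023), working with a related noise-prediction loss, found Gaussian noise best among all those they tried and asked for a theoretical explanation.

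In this work we determine when a weighting can make DSM efficient without assumptions on the data. Our contributions are:

- **Uniqueness of Gaussian noise and its weighting.** No other pair of smooth noise and weighting is efficient on every model (Theorem 3.3).
- **A tail criterion in fixed dimension.** For noise with Gaussian tails, the $\sigma^2$-weighted loss is equivalent to the Kullback–Leibler divergence, uniformly over all pairs of distributions. A heavier tail in one direction forces worst-case efficiency zero under every weighting (Theorem 3.4).
- **A polynomial price in high dimension.** Every non-Gaussian smooth noise with i.i.d. coordinates, however close to Gaussian, loses a factor polynomial in $d$ (Theorem 3.6).
- **A classification with the scale score.** With one additional scalar target, Student $t$ noise becomes fully efficient and power-law noise becomes efficient up to a constant. Tails between power-law and Gaussian remain at efficiency zero (Theorem 3.7).

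## 2 PRELIMINARIES

**Smooth noise:** Let $Z$ have density $\eta=e^{-U}$ on $\mathbb R^d$. Put
$$R(z)=z\cdot\nabla U(z),\qquad \rho_a(z)=\prod_{i=1}^d(1+|z_i|)^{-1-a}.$$

**Definition 2.1.** The noise is *smooth* if $U\in C^2$, $\nabla^2U$ is bounded, and $(1+R^2)\eta\le C\rho_a$ for some $a\in(0,1)$. It is *monotone* if $R$ is nondecreasing along rays from the origin. We also use two tail conditions:

- **(G)** *Gaussian tails:* $R(z)\ge c|z|^2-C$ for some $c>0$.
- **(P)** *Power-law tails:* $\eta$ is isotropic and $d<\liminf_{|z|\to\infty}R\le\limsup_{|z|\to\infty}R<\infty$.

All noise in this paper is smooth. Gaussian, Cauchy, Student $t$ and logistic noise are smooth and monotone, and both properties are preserved by independent products.

**Weighted DSM:** For data $X\sim p$, let $Y=X+\sigma Z$. Its density is $p_\sigma=p*\eta_\sigma$, where $\eta_\sigma=\sigma^{-d}\eta(\cdot/\sigma)$. On $\mathbb H=\mathbb R^d\times(0,\infty)$ define $D=(\sigma\nabla_y,\sigma\partial_\sigma)$. The denoising target is
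$$D\log\eta_\sigma(y-x)=\Psi\Big(\frac{y-x}\sigma\Big),\qquad \Psi=(-\nabla U,\;R-d).$$
A *weighting* is a locally integrable map $W$ from $\mathbb H$ to positive semidefinite $(d+1)\times(d+1)$ matrices. Write $|v|_W^2=v^\top Wv$. The loss of a candidate law $q$ at a data point $x$ is
$$\ell_W(x;q)=\int_0^\infty\mathbb E\,\big|D\log q_\sigma(x+\sigma Z)-\Psi(Z)\big|^2_{W(x+\sigma Z,\sigma)}\frac{d\sigma}\sigma ,$$
where terms not involving $q$ may be dropped from the integrand. The excess population loss is
$$\mathcal F_W(p\|q)=\int_{\mathbb H}\Big|D\log\frac{p_\sigma}{q_\sigma}\Big|_W^2\,d\mu_p,\qquad d\mu_p=p_\sigma(y)\,dy\,\frac{d\sigma}\sigma .$$

We call $W$ *spatial* if its last row and column vanish, and then identify it with its $d\times d$ block. **Spatial weightings are ordinary DSM.** The sampling density of the noise level is absorbed in $W$. A constant spatial $W$ is the $\sigma^2$ weight with log-uniform noise levels. For standard Gaussian noise, $W=I_d$ is the likelihood weighting of Song et al. (2021). A non-spatial weighting also matches the *scale score* $\partial_\sigma\log p_\sigma$.

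**Godambe efficiency:** For bounded $f$, define
$$m_f(y,\sigma)=\mathbb E[f(X)\mid Y=y],\qquad Q_p(f,g)=\int_{\mathbb H}(Dm_f)^\top W\,Dm_g\,d\mu_p,$$
and write $Q_p(f)=Q_p(f,f)$. Differentiating Bayes' formula gives
$$Dm_f=\operatorname{Cov}\big(\Psi(Z),f(X)\mid Y=y\big).\tag{1}$$

Consider the model $p_\theta=(1+\theta f)p$ with $\mathbb E_pf=0$. Its Fisher information at $\theta=0$ is the variance $\mathbb V_p(f)$. Since $\partial_\theta D\log (p_\theta)_\sigma=Dm_f$ at $\theta=0$, the population loss has curvature $2Q_p(f)$. By (1), the estimating function $\psi_f=-\frac12\partial_\theta\ell_W$ satisfies $\mathbb E_p[\psi_fg]=Q_p(f,g)$. The sandwich variance is $\mathbb V_p(\psi_f)/Q_p(f)^2$ (Godambe, 1991). Dividing the Cramér–Rao bound by it gives the following quantity.

**Definition 2.2.** The efficiency and the worst-case efficiency are
$$\operatorname{eff}(W;p,f)=\frac{Q_p(f)^2}{\mathbb V_p(f)\,\sup_g Q_p(f,g)^2/\mathbb V_p(g)},\qquad e(W)=\inf_{p,f}\operatorname{eff}(W;p,f).$$
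Here $p$ ranges over densities, and $f,g$ over bounded functions that are not $p$-a.s. constant. If some model through $p$ has curvature zero or infinity, the sandwich formula is undefined, and we set the infimum over $f$ at that $p$ to zero.

Thus $0\le e(W)\le1$, and $1/e(W)$ is the worst-case factor by which DSM needs more data than maximum likelihood.

## 3 ANALYSIS

We first turn efficiency into a norm equivalence (Section 3.1). We then treat exact efficiency (Section 3.2), efficiency up to a constant (Section 3.3), high dimension (Section 3.4) and the scale score (Section 3.5). All proofs are in Appendix A.

### 3.1 Efficiency as a norm equivalence

For $0<\lambda\le\Lambda<\infty$, call $W$ *$(\lambda,\Lambda)$-balanced* if, for all densities $p$ and all bounded $f$,
$$\lambda\,\mathbb V_p(f)\le Q_p(f)\le\Lambda\,\mathbb V_p(f).\tag{2}$$

**Lemma 3.1.**

(a) If $W$ is $(\lambda,\Lambda)$-balanced, then $e(W)\ge\lambda/\Lambda$, and the upper bound in (2) holds for all laws $p$. For all densities $q,p$,
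$$2\lambda\,\mathrm{KL}(q\|p)\le\mathcal F_W(q\|p)\le2\Lambda\,\mathrm{KL}(q\|p).$$

(b) If $e(W)>0$, then $W$ is balanced with $\Lambda/\lambda\le16/e(W)^2$. If $e(W)=1$, one can take $\lambda=\Lambda$.

**Lemma 3.2.** Let $W$ be $(\lambda,\Lambda)$-balanced. There is a constant weighting $W_0$, spatial if $W$ is, that satisfies the upper bound in (2) for all laws and satisfies
$$\mathcal F_{W_0}\big(N(x,I)\,\|\,N(0,I)\big)\ge\lambda|x|^2\qquad\text{for all }x.\tag{3}$$

*Remark.* Lemma 3.2 lets us rule out all weightings by testing only constant ones. The proofs are in Appendices A.1 and A.2.

### 3.2 Exact efficiency

**Theorem 3.3.** A spatial weighting has $e(W)=1$ if and only if $Z$ is Gaussian and $W$ equals a positive constant multiple of $\operatorname{Cov}(Z)$ almost everywhere.

*Remark.* The "if" direction is the known likelihood identity. The converse assumes neither symmetry nor finite variance of the noise, and no Markov structure across noise levels. We show that efficiency forces the kernel to solve a second-order differential equation. The proof is in Appendix A.3.

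### 3.3 Efficiency up to a constant

**Theorem 3.4.**

(a) Under (G), the spatial weighting $I_d$ has $e(I_d)>0$. There are $0<c\le C<\infty$, depending only on $\eta$, such that for all laws $q,p$,
$$c\,\mathrm{KL}(q\|p)\le\int_0^\infty\mathbb E_{q_\sigma}\big|\nabla\log q_\sigma-\nabla\log p_\sigma\big|^2\,\sigma\,d\sigma\le C\,\mathrm{KL}(q\|p).$$

(b) If $U(s\theta)=o(s^2)$ as $s\to\infty$ for one unit vector $\theta$, then $e(W)=0$ for every spatial $W$.

(c) For monotone noise, some spatial $W$ has $e(W)>0$ if and only if (G) holds.

The main tool for (a) is an inequality with no assumption on the data law.

**Lemma 3.5.** Assume (G) or (P). Let $b:\mathbb R^d\to\mathbb R^N$ be $C^1$, with $|b|^2\le C(1+|R|)$ and $\|\nabla b(z)\|\le C(1+|z|)$. There is a constant $C'$ such that for every law $p$ and every bounded $f$,
$$\int_{\mathbb H}\big|\operatorname{Cov}(b(Z),f(X)\mid Y=y)\big|^2d\mu_p\le C'\,\mathbb V_p(f).$$

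*Remark.* Under (G), the conditional variance of the target has no bound that is uniform in $p$. This is the heteroscedasticity of DSM. However, it can be large only where the kernel-weighted data mass around $y$ grows quickly with $\sigma$. Using this mass as the integration variable reduces the key estimate to Hardy's inequality. The proofs are in Appendices A.4 and A.5.

### 3.4 The price of non-Gaussian noise in high dimension

The constants in Theorem 3.4 depend on the dimension. For noise drawn independently in each coordinate, this cannot be avoided.

**Theorem 3.6.** Let $\eta$ be any smooth non-Gaussian density on $\mathbb R$. There is a constant $C_\eta$ such that, for the noise $\eta^{\otimes d}$ and every spatial weighting $W$,
$$e(W)\le C_\eta\,d^{-1/8}.$$

*Remark.* Adding more Gaussian noise always makes two laws harder to distinguish. For light-tailed non-Gaussian noise, a complex zero of the moment generating function yields two laws for which this fails. Their divergence then has a critical point in $\sigma$. Products of these laws stay near a decision boundary over a long range of noise levels, and the loss counts the same information many times. The proof is in Appendix A.6.

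### 3.5 Matching the scale score

**Theorem 3.7.** Allow non-spatial weightings.

(a) Suppose $\eta(z)=\eta(-z)$. Some $W$ has $e(W)=1$ if and only if $Z$ is Gaussian or an invertible linear image of a Student $t$ vector. For $\eta\propto(1+|z|^2)^{-(d+\nu)/2}$ with $\nu>0$, one can take $W=I_{d+1}$, and then $\mathcal F_W=\nu\,\mathrm{KL}$.

(b) Suppose $\eta$ is isotropic and monotone. Some $W$ has $e(W)>0$ if and only if (G) or (P) holds.

For Student $t$ noise, knowing the data law cannot replace the additional target.

**Proposition 3.8.** Let $\eta\propto(1+|z|^2)^{-(d+\nu)/2}$ and $\delta>0$. There is a single density $p$ such that $\inf_f\operatorname{eff}(W;p,f)\le\delta$ for every spatial $W$.

*Remark.* Here $W$ may be chosen after $p$, so the proposition covers exact Godambe weights. The proofs are in Appendices A.3, A.7 and A.8.

## 4 EVALUATIONS

**Standard noise families:** Our criteria can be evaluated in closed form, and we run no experiments. All noises in Table 1 are smooth, isotropic and monotone. "Positive" means that some weighting has $e(W)>0$ and none has $e(W)=1$.

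*Table 1: Attainable worst-case efficiency in fixed dimension, with $r=|z|$.*

| Noise | $U$, up to a constant | Ordinary DSM | With scale score |
|---|---|---|---|
| Gaussian | $r^2/2$ | $1$ | $1$ |
| Perturbed Gaussian | $r^2/2+\sqrt{1+r^2}$ | positive | positive |
| Smoothed Laplace or generalized normal | $(1+r^2)^{\beta/2}$, $0<\beta<2$ | $0$ | $0$ |
| Student $t$, Cauchy | $\frac{d+\nu}2\log(1+r^2)$ | $0$ | $1$ |
| Another power law | $\frac{d+\nu}4\log(1+r^4)$ | $0$ | positive |

**Cost of the scale score:** For Student $t$ noise the additional target is $\nu-(d+\nu)/(1+|Z|^2)$. It is one bounded scalar, computed from the noise that has already been drawn.

## 5 DISCUSSION AND LIMITATIONS

**Weighting versus choice of noise.** Godambe weights are optimal for a regression on given noisy observations. Our benchmark is the information in the clean data. The results show that the noise distribution limits how much of that information any weighting can be guaranteed to recover.

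**Scope.** The results concern asymptotic efficiency in the worst case. A non-Gaussian noise may still perform well on a particular model. The positive results concern models of densities and the loss integrated over the noise. The negative results also hold with finitely many noise draws, since Monte Carlo estimation preserves the curvature and can only increase the variance. Except in Proposition 3.8, the weighting does not depend on the data law.

**What remains open.** We do not claim that the exponent $1/8$ is sharp. We treat first-order scores only. The bounded Hessian assumption excludes the unsmoothed Laplace density and tails lighter than every Gaussian.

## 6 RELATED WORK

Koehler et al. (2023) relate the efficiency of score matching without noise to isoperimetry, and Qin and Risteski (2024) relate generalized losses to mixing times. For Gaussian noise, the integrated score error is a KL divergence (Lyu, 2009; Verdú, 2010; Song et al., 2021), and Chewi et al. (2025) deduce asymptotic efficiency. Lütke Schwienhorst et al. (2026) and Miyatake (2026) study particular model classes under Gaussian diffusions.

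Identities of de Bruijn type exist for non-Gaussian channels (Guo et al., 2005; Park et al., 2012; Johnson, 2013; Toranzo et al., 2016). Our identity (12) is of this kind. It pairs the score with a different conditional expectation, and Lemma 3.5 is what turns it into a bound on the score loss.

The Student $t$ kernel is the extension kernel of Caffarelli and Silvestre (2007), and underlies the generative models of Xu et al. (2023). The sufficiency computation in Theorem 3.7(a) is a conditional Hardy–Stein identity of the type in Bogdan et al. (2014). We claim the classification, not that computation.

Littlewood–Paley theory for non-doubling measures with polynomial growth is due to Tolsa (2001), who builds kernels adapted to the measure. We borrow the ideas of almost orthogonality and of measuring scale by mass. In Lemma 3.5 the kernel is prescribed and the measure is arbitrary. The link between efficiency and condition numbers is classical for least squares (Bloomfield and Watson, 1975).

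## 7 CONCLUSION

Ordinary DSM is statistically free on every model for exactly one choice of smooth noise and weighting: Gaussian noise with the likelihood weighting. Gaussian tails keep the cost bounded in fixed dimension. Among smooth noises with i.i.d. coordinates, only the Gaussian keeps it bounded as the dimension grows. For Student $t$ noise, matching the scale score removes the cost entirely.

## A Proofs of Theorems and Lemmas

We use three classical results.

- *Hardy's inequality.* If $F$ is absolutely continuous and $F(0)=0$, then $\int_0^T(F(u)/u)^2du\le4\int_0^TF'(u)^2du$.
- *The Markov–Kakutani theorem.* Commuting continuous affine self-maps of a nonempty compact convex subset of a Hausdorff locally convex space have a common fixed point.
- *Hadamard's theorem.* A zero-free entire function of order at most two is the exponential of a polynomial of degree at most two.

We also record three elementary facts. Constants may change from line to line.

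**(F1)** Put $V=U-\inf U$. The bounded Hessian gives $|\nabla U|^2\le CV$, so $\sqrt V$ is Lipschitz. For every $k$,
$$(1+|\Psi|^2+|\nabla U|^k+V^k)\,\eta\le C_k\,\rho_{a/2}.$$
In particular $\eta$ and $\Psi\eta$ are bounded, so $m_f$ is $C^1$ and (1) holds. Also $\mathbb E|Z|^{a/2}<\infty$.

**(F2)** No nontrivial linear combination of the components of $\Psi$ is constant. Suppose $(v+\beta z)\cdot\nabla U$ is constant with $(v,\beta)\ne0$. If $\beta=0$, then $U$ is affine on lines parallel to $v$. If $\beta\neq0$, evaluation at $-v/\beta$ shows that the constant is zero, so $U$ is constant on rays from that point. Both contradict the integrability of $\eta$.

**(F3)** For bounded $f$, $m_f(Y,\sigma)$ tends in $L^2$ to $f(X)$ as $\sigma\to0$ and to $\mathbb Ef$ as $\sigma\to\infty$. For the first limit, approximate $f$ in $L^2(p)$ by a bounded continuous $g$ and compare with the estimator $g(Y)$. For the second,
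$$\mathbb E|m_f-\mathbb Ef|\le2\|f\|_\infty\,\mathbb E\|\eta(\cdot-X/\sigma)-\eta\|_1\to0.$$

### A.1 Proof of Lemma 3.1

**(a)** Cauchy–Schwarz gives $Q_p(f,g)^2\le Q_p(f)\,\Lambda\,\mathbb V_p(g)$. Hence $\operatorname{eff}\ge\lambda/\Lambda$.

For a general law $p$, let $\gamma_n$ be a Gaussian approximate identity. Set $p_n=p*\gamma_n$ and $f_n=((fp)*\gamma_n)/p_n$. Then $\mathbb V_{p_n}(f_n)\le\mathbb V_p(f)$, and the integrand of $Q_{p_n}(f_n)$ converges pointwise to that of $Q_p(f)$ by (F1). Fatou's lemma extends the upper bound.

For laws $q,p$ and $0<s<1$, put $p^s=p+s(q-p)$ and $f^s=d(q-p)/dp^s$, which is bounded. The second derivative of $v\mapsto|Dv|_W^2/v$ in direction $u$ is $2v|D(u/v)|_W^2$. Its first-order Taylor remainder from $p_\sigma$ to $q_\sigma$ is $q_\sigma|D\log(q_\sigma/p_\sigma)|_W^2$. Taylor's formula for this function and for $v\log v$, followed by Tonelli's theorem, gives
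$$\mathcal F_W(q\|p)=2\int_0^1(1-s)\,Q_{p^s}(f^s)\,ds,\qquad\mathrm{KL}(q\|p)=\int_0^1(1-s)\,\mathbb V_{p^s}(f^s)\,ds.\tag{4}$$
This proves (a).

**(b)** Let $\kappa\ge1$ solve $4\kappa/(1+\kappa)^2=e(W)$, so that $\kappa\le4/e(W)$.

*One density.* In any two-dimensional space of bounded centred functions, choose an $L^2(p)$-orthonormal basis $e_1,e_2$ that diagonalizes $Q_p$, with eigenvalues $\alpha\ge\beta>0$. Use
$$f=\sqrt\beta\,e_1+\sqrt\alpha\,e_2,\qquad g=\alpha\sqrt\beta\,e_1+\beta\sqrt\alpha\,e_2$$
in Definition 2.2. This gives $\operatorname{eff}\le4\alpha\beta/(\alpha+\beta)^2$, so $\alpha\le\kappa\beta$. Thus any two quotients $Q_p(f)/\mathbb V_p(f)$ at the same $p$ differ by a factor of at most $\kappa$. Let $\Lambda(p)<\infty$ be their supremum.

*Two densities.* Fix densities $r,q$ and a small ball $A$ with $q(A)>0$. Put $p=(1-\varepsilon)\,r(\cdot\mid A^c)+\varepsilon q$. Let $f_n$ be Rademacher functions for $q$ on $A$. They equal $\pm1$ on $A$, vanish elsewhere, have $q$-mean zero, and tend weakly to zero in $L^2(q)$.

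Let $m_n$ be the posterior mean of $f_n$ under $q$. Then $|m_n|\le1$ and $m_n\to0$ pointwise. Under $p$, the posterior mean of $f_n$ is $\pi m_n$, where $\pi=\varepsilon q_\sigma/p_\sigma\le1$. Therefore
$$Q_p(f_n)^{1/2}\le\big(\varepsilon Q_q(f_n)\big)^{1/2}+\Big(\int m_n^2\,|D\pi|_W^2\,d\mu_p\Big)^{1/2}.$$
The last term tends to zero by dominated convergence, because $\int|D\pi|_W^2d\mu_p=Q_p(\varepsilon q/p)<\infty$. Also $\mathbb V_p(f_n)=\varepsilon\mathbb V_q(f_n)=\varepsilon q(A)$. So the infimum of the quotients at $p$ is at most $\Lambda(q)$, and $\Lambda(p)\le\kappa\Lambda(q)$.

Let $\varepsilon\to0$ and shrink $A$. Then $p\to r$ in total variation, and Fatou's lemma gives $\Lambda(r)\le\kappa\Lambda(q)$. Hence every quotient at any density is at most $\kappa^2$ times every quotient at any other. ∎

**A two-component test.** We record one consequence of the upper bound in (2). Given laws $q,p$ and $L\in\mathbb R$, put
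$$P=p+e^{-L}q,\qquad f=e^{-L}\frac{dq}{dP},\qquad S=\log\frac{q_\sigma}{p_\sigma}.$$
Then $m_f=1/(1+e^{L-S})$. By homogeneity, $Q_P(f)\le\Lambda\int f^2dP\le\Lambda e^{-L}$. Written out, this is
$$\int_0^\infty\mathbb E_{q_\sigma}\big[|DS|_W^2\,k(S-L)\big]\frac{d\sigma}\sigma\le\Lambda,\qquad k(s)=\frac{e^s}{(1+e^s)^3}.\tag{5}$$

### A.2 Proof of Lemma 3.2

Identify $W$ with the matrix measure $W\,dy\,d\sigma/\sigma$. Translating and dilating the data shows that every weighting $W(t+sy,s\sigma)$, with $t\in\mathbb R^d$ and $s>0$, is $(\lambda,\Lambda)$-balanced. Let $\mathcal K$ be the closed convex hull of these measures in the vague topology.

**Compactness.** For a two-point law with $f$ the indicator of one point, $Dm_f(0,1)$ is a nonzero multiple of $\Psi(z)-\Psi(z')$, where $z,z'$ can be chosen freely. These vectors span $\mathbb R^{d+1}$ by (F2). So finitely many such tests satisfy $\sum p_\sigma Dm_fDm_f^\top\succeq cI$ near $(0,1)$.

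The upper bound in (2) therefore bounds the trace mass of a fixed neighbourhood of $(0,1)$, uniformly over $\mathcal K$. By invariance and a finite covering, each element of $\mathcal K$ gives mass at most $Cs^d$ to each box
$$\{|y-t|_\infty\le s,\ s\le\sigma\le2s\}.\tag{6}$$
Hence $\mathcal K$ is compact.

**A fixed point.** Apply the Markov–Kakutani theorem to the translations. The dilations preserve the resulting set of fixed points, so apply the theorem again to them. A measure fixed by both has the form $W_0\,dy\,d\sigma/\sigma$ with $W_0$ constant. It is spatial if $W$ is. Each $Q_p(f)$ is affine and lower semicontinuous on $\mathcal K$, so $W_0$ satisfies the upper bound.

**The lower bound.** Fix $x$, and let $h=N(0,I)$ and $q=N(x,I)$. For the pair $(q,h)$ in (4), the integrand $|Dm_{f^s}|^2p^s_\sigma$ is at most $C_sg$, where
$$g=\min(q_\sigma,h_\sigma)\,\big|D\log(q_\sigma/h_\sigma)\big|^2.$$
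We bound $g$ in three ways, with constants that may depend on $x$.

First, Jensen's inequality gives $|D\log h_\sigma|^2h_\sigma\le h*(|\Psi|^2\eta)_\sigma$, and likewise for $q$. Using (F1) and convolving coordinate by coordinate,
$$g\le C(1+\sigma)^{-d}\rho_{a/2}\big(y/(1+\sigma)\big).$$

Second, let $\sigma\le1$. Differentiating $h_\sigma(y)=\mathbb Eh(y-\sigma Z)$ and applying Cauchy–Schwarz gives
$$\frac{|Dh_\sigma|^2}{h_\sigma}\le\mathbb E\Big[\sigma^2(1+|Z|^2)\frac{|\nabla h|^2}h(y-\sigma Z)\Big]\le C(1+|y|^2)\,\mathbb E\min\{1,\sigma^2(1+|Z|^2)\}.$$
The same holds for $q$. So $g\le C\sigma^{a/2}(1+|y|^2)$.

Third, let $\sigma\ge1$. Since $\|\nabla\Psi(z)\|\le C(1+|z|)$ and $\eta$ is bounded, Jensen's inequality gives
$$|D\log h_\sigma-\Psi(y/\sigma)|^2h_\sigma\le C\sigma^{-d-2}(1+|y|/\sigma)^2.$$
The same holds for $q$, so $g$ obeys this bound too.

Take a geometric mean of these bounds, with most of the weight on the first. For some $\delta>0$,
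$$g\le C\min(\sigma,1/\sigma)^\delta\,(1+\sigma)^{-d}\rho_\delta\big(y/(1+\sigma)\big).$$
This envelope is integrable against $dy\,d\sigma/\sigma$ and varies by a bounded factor on each box (6). So its integral outside a large compact set is uniformly small over $\mathcal K$. Thus $Q_{p^s}(f^s)$ is continuous on $\mathcal K$, and its lower bound passes to $W_0$. Now (4) gives (3). ∎

### A.3 Proof of Theorems 3.3 and 3.7(a)

**Sufficiency.** A linear change of variables reduces the claim to standard Gaussian noise or to $\eta\propto(1+|z|^2)^{-(d+\nu)/2}$. A Gaussian mean is removed by the shift $y\mapsto y-\sigma\mathbb EZ$, which preserves spatial gradients.

Put $(\beta,\nu)=(0,1)$ in the Gaussian case and $\beta=1$ in the Student case. Direct differentiation shows that $\eta_\sigma(y-x)$ is annihilated by
$$\mathcal L=\sigma^2\Delta_y+\beta(\sigma\partial_\sigma)^2-\nu\,\sigma\partial_\sigma .$$
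Hence so are $p_\sigma$ and $m_fp_\sigma$. The product rule gives
$$\mathcal L(m_f^2p_\sigma)=2p_\sigma|Dm_f|_W^2,\qquad W=\operatorname{diag}(I_d,\beta).$$
Let $E(t)=\int m_f^2p_\sigma\,dy$ at $\sigma=e^t$. Integrating against expanding cutoffs in $y$ gives, in the sense of distributions,
$$\beta E''-\nu E'=2\int|Dm_f|_W^2\,p_\sigma\,dy .$$
By (F3), $E(-\infty)-E(\infty)=\mathbb V_p(f)$. Integrating against expanding cutoffs in $t$ gives $Q_p(f)=\frac\nu2\mathbb V_p(f)$ for every law $p$. Lemma 3.1 and (4) finish this direction.

**Necessity.** Suppose $e(W)=1$. By Lemma 3.1 we may rescale $W$ so that $Q_p=\mathbb V_p$ for all densities.

*Step 1: an Itô-type formula.* Let $f$ be bounded and centred. Apply the equality to the density $(1+\theta f)p$ and the function $f/(1+\theta f)$. For small $\theta$,
$$\int\frac{|Dm_f|_W^2}{(1+\theta m_f)^3}\,d\mu_p=\mathbb E_p\frac{f^2}{1+\theta f}.$$
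Comparing power series gives $\binom{j+2}2\int m_f^j|Dm_f|_W^2\,d\mu_p=\mathbb Ef^{j+2}$ for all $j\ge0$.

Powers of linear forms span the polynomials, and polynomials are $C^2$-dense on compact sets. So for bounded $\mathbf f=(f_1,\dots,f_N)$, with $\mathbf m=(m_{f_i})_i$, and every smooth $F$,
$$\frac12\int\sum_{i,j}\partial_{ij}F(\mathbf m)\,(Dm_{f_i})^\top W\,Dm_{f_j}\,d\mu_p=\mathbb EF(\mathbf f)-F(\mathbb E\mathbf f).\tag{7}$$

*Step 2: the posteriors at infinity.* Fix $p(x)\propto\prod_i(1+x_i^2)^{-(1+a/2)/2}$. For $g\in C_c^\infty$, the function $m_g$ is smooth. Indeed, one can differentiate $\mathbb E\,p(y-\sigma Z)$ and $\mathbb E\,(gp)(y-\sigma Z)$ under the expectation, because $x^\alpha\partial^{\alpha+\alpha'}p$ is bounded for all multi-indices.

Let $P_\omega$ be the posterior at $\omega=(y,\sigma)$. The map $\omega\mapsto P_\omega$ is continuous. It is injective, because $P_\omega$ determines $\eta_\sigma(y-\cdot)$. Its image avoids the vaguely compact set
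$$\mathcal B=\{\delta_x:x\in\mathbb R^d\}\cup\{cp:0\le c\le1\}.$$
We claim that if $\omega_n$ leaves every compact subset of $\mathbb H$, then all vague limit points of $P_{\omega_n}$ lie in $\mathcal B$. After passing to a subsequence, there are three cases.

- If $\sigma_n\to0$ and $y_n\to y$, the limit is $\delta_y$.
- If $\sigma_n$ is bounded and $|y_n|\to\infty$, then $p_{\sigma_n}(y_n)\ge c\,p(y_n)$. The posterior mass of a fixed cube is at most $C\rho_a(y_n)/p(y_n)$, which tends to zero.
- If $\sigma_n\to\infty$, then $dP_{\omega_n}/dp=c_n\exp\big(v_n\cdot x+O(|x|^2/\sigma_n^2)\big)$ for some $c_n,v_n$. Suppose the limit is nonzero. Then this ratio is bounded below at some point of a fixed ball. If $|v_n|\ge c$ along a subsequence, the unit ball at distance $K$ from that point in direction $v_n$ eventually has mass at least $c'e^{cK}K^{-2d}$. This exceeds one for large $K$. So $v_n\to0$, and the limit is a multiple of $p$.

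*Step 3: localization.* Let $\omega_0=(y_0,\sigma_0)$ be a Lebesgue point of $W$ with $W(\omega_0)\ne0$. By (1) and (F2), there are $f_1,\dots,f_{d+1}\in C_c^\infty$ such that $w=(m_{f_1},\dots,m_{f_{d+1}})$ is a coordinate chart on an open neighbourhood $O$ of $\omega_0$.

By Step 2, the set $\mathcal C=\mathcal B\cup\{P_\omega:\omega\notin O\}$ is compact and omits $P_{\omega_0}$. We can therefore add finitely many $f_i\in C_c^\infty$ so that $\mathbf m(\omega_0)$ lies outside the compact set $\{\int\mathbf f\,dP:P\in\mathcal C\}$. Let $\zeta$ be a smooth function that vanishes near this set and equals one near $\mathbf m(\omega_0)$.

Let $F_0\in C_c^\infty(\mathbb R^{d+1})$ be supported close enough to $w(\omega_0)$. Let $g$ be in $C_c^\infty$ or equal to $1$. Apply (7) to $(g,\mathbf f)$ and the function $t_0F_0(t_1,\dots,t_{d+1})\zeta(t_1,\dots,t_N)$. The right side vanishes because $\delta_x$ and $p$ lie in $\mathcal C$. On the left, only points near $\omega_0$ contribute, and there $\zeta=1$. Writing $m_g=u(w)$ and $a^{ij}=(Dw_i)^\top WDw_j$, we obtain
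$$\int_O\sum_{i,j}a^{ij}\big(u\,\partial_{ij}F_0+2\,\partial_iF_0\,\partial_ju\big)d\mu_p=0.$$
Apply this also with $g=1$ and with $F_0u$ in place of $F_0$, and subtract. The result is $\int_OF_0\sum a^{ij}\partial_{ij}u\,d\mu_p=0$. Since $F_0$ is arbitrary and $\omega_0$ is a Lebesgue point, $\sum a^{ij}\partial_{ij}u=0$ at $\omega_0$ for every $g$.

*Step 4: solving the equation.* Write $W(\omega_0)=\begin{pmatrix}A&c\\c^\top&\beta\end{pmatrix}$. Given $\phi\in C_c^\infty$, choose $g$ with $g(x)p(x)=\phi((y_0-x)/\sigma_0)$. Then
$$m_g(y,\sigma)=\mathbb E\,\phi\big((y_0-y+\sigma Z)/\sigma_0\big)\big/p_\sigma(y).$$
By the chain rule, Step 3 yields constants $v,\alpha,\gamma$, independent of $\phi$, such that
$$\mathbb E\Big[\operatorname{tr}\big((A-cZ^\top-Zc^\top+\beta ZZ^\top)\nabla^2\phi(Z)\big)+(v+\alpha Z)\cdot\nabla\phi(Z)+\gamma\phi(Z)\Big]=0.$$
Taking expanding cutoffs for $\phi$ gives $\gamma=0$. If $W$ is spatial, then $c=0$ and $\beta=0$. If $\eta$ is symmetric, averaging the identities for $\phi(z)$ and $\phi(-z)$ removes $c$ and $v$. In both cases $(A,\beta)\ne0$.

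Let $\varphi$ be the characteristic function of $Z$, and let $\mathcal E=\xi\cdot\nabla_\xi$. Fourier transformation gives
$$\beta(\mathcal E^2-\mathcal E)\varphi+\alpha\mathcal E\varphi=(\xi^\top A\xi-iv\cdot\xi)\varphi,$$
with $v=0$ when $\beta>0$. This holds in distributions. Since $\varphi$ is continuous, it holds as an ordinary differential equation on each ray.

If $\beta=0$, then $\alpha\ne0$, because $A\ne0$ and $\varphi\neq0$ near the origin. Hence $\varphi=\exp\big((\frac12\xi^\top A\xi-iv\cdot\xi)/\alpha\big)$. So $Z$ is Gaussian, and $A$ is a multiple of its covariance.

If $\beta>0$, normalize $\beta=1$ and put $\nu=1-\alpha$. The equation becomes $\mathcal E^2\varphi-\nu\mathcal E\varphi=(\xi^\top A\xi)\varphi$. On each ray, $\varphi$ tends to $1$ at zero and to $0$ at infinity. On a ray with $\xi^\top A\xi=0$, the solutions are $c_1+c_2|\xi|^\nu$ or $c_1+c_2\log|\xi|$, and none has both limits. So $A\succ0$.

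With $s=(\xi^\top A\xi)^{1/2}$, the decaying solutions are the multiples of $s^{\nu/2}K_{|\nu|/2}(s)$, where $K$ is the modified Bessel function. A finite nonzero limit at $s=0$ forces $\nu>0$. The resulting $\varphi$ is the characteristic function of the Student density proportional to $(1+z^\top A^{-1}z)^{-(d+\nu)/2}$. This proves Theorem 3.7(a).

*Step 5: uniqueness of the spatial weighting.* Reduce to standard Gaussian noise. Step 4 applies at almost every point where $W\neq0$, so $W=w(y,\sigma)I$ for a scalar function $w$.

Take $p=N(0,I)$, and use the coordinates $s=1/(1+\sigma^2)$ and $u=sy$. The posterior is $N(u,(1-s)I)$. Put $d\tau=w\sigma^2s^2d\mu_p$. Extending $Q_p$ bilinearly to complex functions,
$$Q_p(e^{i\xi\cdot x},e^{i\xi'\cdot x})=-\xi\cdot\xi'\int e^{i(\xi+\xi')\cdot u}\,e^{-(1-s)(|\xi|^2+|\xi'|^2)/2}\,d\tau.$$
The choice $\xi'=-\xi$ shows that $\tau$ is finite. Now fix $\xi+\xi'$ and let $|\xi-\xi'|$ range over all large values. By uniqueness of Laplace and Fourier transforms, $Q_p$ determines $\tau$. A constant $w$ produces the same $Q_p$, so $w$ is constant almost everywhere. ∎

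### A.4 Proof of Lemma 3.5

Choose $C_0$ with $R+C_0\ge1$. Put
$$\Omega^2=\mathbb E[R(Z)+C_0\mid Y=y],\qquad\bar b=\mathbb E[b(Z)\mid Y=y].$$
Then $1+|\bar b|\le C\Omega$. Let $A_s=\mathbb R^d\times(s/2,s]$. Let $T_sf$ be $\operatorname{Cov}(b(Z),f(X)\mid Y=y)$, viewed as an element of $L^2(A_s,\mu_p)$. No constant below depends on $p$ or $s$.

**Step 1: Hardy's inequality in the mass variable.** Fix $y$. The function $\mathsf k(x,\sigma)=\sigma^{C_0}\eta((y-x)/\sigma)$ tends to zero as $\sigma\to0$, and $\sigma\partial_\sigma\mathsf k=(R+C_0)\mathsf k>0$. For bounded $G\ge0$, define
$$M=\int\mathsf k\,dp,\qquad F=\int G\,\mathsf k\,dp,\qquad F_2=\int G^2\,\mathsf k\,dp.$$
Then $M=\sigma^{C_0+d}p_\sigma(y)$ and $dM=\Omega^2M\,d\sigma/\sigma$. Cauchy–Schwarz gives $(dF/dM)^2\le dF_2/dM$. So Hardy's inequality gives
$$\int_{\sigma\le s}(F/M)^2\,dM\le4F_2(s).$$
Restrict to $\sigma>s/2$ and integrate in $y$. By monotone convergence, for all measurable $G(x,y)\ge0$,
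$$\int_{A_s}\Omega^2\,\mathbb E[G(X,y)\mid Y=y]^2\,d\mu_p\le C\,\mathbb E\,G(X,X+sZ)^2.\tag{8}$$

**Step 2: one octave.** For any function $\phi(y)$,
$$|T_sf|\le\mathbb E\big[|b(Z)|\,|f(X)-\phi(y)|\mid Y=y\big]+C\Omega\,\mathbb E\big[|f(X)-\phi(y)|\mid Y=y\big].$$
Apply Jensen's inequality to the first term and (8) to the second. Since $\eta(tw)\le C\eta(w)$ for $1\le t\le2$, we get
$$\|T_sf\|^2\le C\int\mathbb E|f(X)-\phi(X+sw)|^2\,\tau(w)\,dw.\tag{9}$$
Here $\tau=(1+|w|^2)\eta$ under (G), and $\tau=\eta$ under (P). Taking $\phi=0$ gives $\|T_s\|\le C$.

**Step 3: different octaves.** We show that $\|T_\varepsilon T_1^*\|\le C\varepsilon^\delta$ for some $\delta>0$ and all small $\varepsilon$. Let $h$ be bounded with bounded support and $\|h\|_{L^2(A_1,\mu_p)}=1$. Then $T_1^*h$ is represented by the everywhere defined function
$$g(x)=\int_{A_1}h(y,\sigma)\cdot\Big(b\Big(\frac{y-x}\sigma\Big)-\bar b(y,\sigma)\Big)\eta_\sigma(y-x)\,dy\,\frac{d\sigma}\sigma .$$
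For $u\in\mathbb R^d$, put
$$B_u(w)=\sup_{1\le t\le2}\frac{|\eta(tw-tu)-\eta(tw)|+|(b\eta)(tw-tu)-(b\eta)(tw)|}{\eta(tw)}.$$
For every $f\in L^2(p)$,
$$\Big|\int f(x)\big(g(x+u)-g(x)\big)p(dx)\Big|\le C\int_{A_1}|h|\,\Omega\,\mathbb E\big[|f(X)|B_u(y-X)\mid Y=y\big]d\mu_p.$$
Cauchy–Schwarz, (8) and duality give
$$\mathbb E|g(X+u)-g(X)|^2\le C\,\mathbb EB_u(Z)^2.\tag{10}$$
We now use (9) with $s=\varepsilon$ and $f=\phi=g$.

*Under (G).* We have $\eta\le Ce^{-c|z|^2}$. The mean value theorem gives
$$B_u(w)\le C|u|\,(1+|w|+|u|)^2\,e^{C|u|(1+|w|+|u|)}.$$
So (10) is at most $C|u|^2e^{C|u|^2}$. Then (9) gives $\|T_\varepsilon g\|^2\le C\varepsilon^2$ for small $\varepsilon$.

*Under (P).* Both $b$ and $\nabla U$ are bounded. For $|u|\le1$ we have $B_u(w)\le C\min\{1,|u|(1+|w|)\}$, so (10) is at most $C|u|^{a/2}$. The part $|\varepsilon w|\le1$ of (9) is therefore $O(\varepsilon^{a/2})$.

Since $\liminf R>d$, there is $\delta'>0$ with $\eta_\varepsilon(u)\le C\varepsilon^{\delta'}\eta(u)$ for $|u|\ge1$. So the remaining part of (9) is at most
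$$C\varepsilon^{\delta'}\Big(\mathbb Eg(X)^2+\int g^2\,(p*\eta)\,dx\Big).$$
The first term in the bracket is bounded by Step 2. For the second, Cauchy–Schwarz gives
$$g(x)^2\le C\int_{A_1}|h|^2\eta_\sigma(y-x)\,dy\,\frac{d\sigma}\sigma.$$
By (P), $\eta(z')\le C\eta(z)$ whenever $|z'|\ge|z|/4$. In the convolution $\eta*\eta_\sigma(z)$, one of the two arguments has norm at least $|z|/2$. Hence $\eta*\eta_\sigma\le C\eta_\sigma$ for $\frac12\le\sigma\le1$, and the second term is at most $C\int|h|^2d\mu_p=C$.

**Step 4: summation.** Dilating the data and taking adjoints gives
$$\|T_{2^j}T_{2^k}^*\|\le C2^{-\delta|j-k|}\qquad(j,k\in\mathbb Z).\tag{11}$$
The strips $A_{2^j}$ partition $\mathbb H$. For $T=(T_{2^j})_j$, the blocks of $TT^*$ are the operators in (11). Their norms have bounded row and column sums, so $\|T\|\le C$. Apply this to $f-\mathbb Ef$. ∎

### A.5 Proof of Theorem 3.4

**(a)** Let $\chi$ be a bounded $C^1$ function with $\mathbb E\chi(Z)=1$ and $\mathbb E|Z\chi(Z)|^2<\infty$. Put $b=(z\chi,\chi)$. Differentiating for fixed $(X,Z)$ gives
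$$\sigma\partial_\sigma\,\mathbb E\Big[\chi(Z)\big(f(X)-m_f(X+\sigma Z,\sigma)\big)^2\Big]=-2\,\mathbb E\big[Dm_f\cdot\operatorname{Cov}(b(Z),f(X)\mid Y)\big].$$
Fubini's theorem justifies this on compact ranges of $\sigma$, since $\mathbb E|Dm_f|^2\le C\|f\|_\infty^2$. By (F3), the expectation on the left runs from $0$ to $\mathbb V_p(f)$. Whenever Lemma 3.5 applies to $b$, we obtain
$$\mathbb V_p(f)=-2\int Dm_f\cdot\operatorname{Cov}(b(Z),f(X)\mid Y=y)\,d\mu_p,\tag{12}$$
provided the components of $Dm_f$ that occur are in $L^2(\mu_p)$.

Under (G), take $W=I_d$. Lemma 3.5 with $b=\nabla U$ gives $Q_p(f)\le C\mathbb V_p(f)$. Next take $\chi=1$, so that only the spatial gradient occurs in (12). Cauchy–Schwarz and Lemma 3.5 give
$$\mathbb V_p(f)\le C\,Q_p(f)^{1/2}\,\mathbb V_p(f)^{1/2}.$$
So (2) holds for all laws. Lemma 3.1 and (4) prove (a).

**A tail estimate.** Put $H(u)=\mathbb E[U(u+Z)-U(Z)]=\mathrm{KL}(\eta(\cdot-u)\|\eta)$. Integrating $\nabla U(su+Z)-\nabla U(su)$ over $0\le s\le1$ gives
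$$|U(u+Z)-U(Z)-U(u)+U(0)|\le C|u|\big(|\nabla U(Z)|+\min\{|Z|,1+|u|\}\big).$$
Hence $H(u)=U(u)+o(|u|^2)$ as $|u|\to\infty$.

Let $h=N(0,I)$ and $q=N(x,I)$, and put $J(\sigma)=\sigma^2\mathbb E_{q_\sigma}|\nabla\log(q_\sigma/h_\sigma)|^2$. We claim
$$J(\sigma)\le C\big(1+\sigma^{-2}+H(x/\sigma)\big),\qquad J(\sigma)\le C(1+|x|^2)\min(\sigma^2,\sigma^{-2}).\tag{13}$$
In the proof of (13), conditional expectations refer to the posterior $P_y$ under the prior $h$. For $X'\sim h$, Bayes' formula and Jensen's inequality give
$$\mathrm{KL}(P_y\|h)+\mathbb E[V(Z)\mid y]=-\log\mathbb Ee^{-V((y-X')/\sigma)}\le\Theta(y):=\mathbb EV\Big(\frac{y-X'}\sigma\Big).$$
Since $\sqrt V$ is Lipschitz, $\mathbb E_{q_\sigma}\Theta\le C(1+\sigma^{-2}+H(x/\sigma))$. Moreover,
$$|\sigma\nabla\log h_\sigma|^2=|\mathbb E[\nabla U(Z)\mid y]|^2\le C\Theta,\qquad\mathbb E_{q_\sigma}|\sigma\nabla\log q_\sigma|^2\le\mathbb E|\nabla U(Z)|^2.$$
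This proves the first bound.

For $\sigma\ge1$, the entropy inequality gives $\mathbb E[|X|^2\mid y]\le4\,\mathrm{KL}(P_y\|h)+C$. Since $\nabla U$ is Lipschitz,
$$|\sigma\nabla\log h_\sigma(y)+\nabla U(y/\sigma)|^2\le C\sigma^{-2}(1+\Theta(y)).$$
Use this at $y$ and at $y-x$, noting that $q_\sigma(y)=h_\sigma(y-x)$. It gives $J\le C(1+|x|^2)\sigma^{-2}$.

For $\sigma\le1$, use $\nabla\log h_\sigma=-\mathbb E[X\mid y]$ and $\mathbb E[e^{|X|^2/2}\mid y]\le1/h_\sigma(y)$. These give $|\nabla\log h_\sigma|^2\le-2\log h_\sigma$. The entropy of $q_\sigma$ equals that of $h_\sigma$, which is bounded above because $h_\sigma$ has a bounded moment of order $a/2$. So
$$\mathbb E_{q_\sigma}[-\log h_\sigma]\le\mathrm{KL}(q_\sigma\|h_\sigma)+C\le|x|^2/2+C.$$
Also $\mathbb E_{q_\sigma}|\nabla\log q_\sigma|^2\le d$. This completes (13).

Now suppose a constant spatial $W_0$ satisfies (3). Then $\int J\,d\sigma/\sigma\ge c|x|^2$. By the second bound in (13), for $|x|\ge1$ at least half of this lower bound comes from a fixed interval $[1/K,K]$. By the first bound, for all large $|x|$,
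$$\max_{1/K\le s\le K}H(sx)\ge c|x|^2,\qquad\max_{1/K\le s\le K}U(sx)\ge c|x|^2.\tag{14}$$

**(b)** If a spatial $W$ has $e(W)>0$, then Lemmas 3.1 and 3.2 give (14). This contradicts $U(s\theta)=o(s^2)$.

**(c)** Sufficiency is (a). For necessity, monotonicity gives $R\ge0$, so $U$ is nondecreasing along rays. Then (14) gives $U(z)\ge c|z|^2$ for large $|z|$. For $0<\delta<1$,
$$R(z)\log(1/\delta)\ge U(z)-U(\delta z)\ge c|z|^2-C(1+\delta^2|z|^2).$$
A small fixed $\delta$ gives (G). ∎

### A.6 Proof of Theorem 3.6

We may assume $e(W)>0$. Take $\lambda,\Lambda,W_0$ from Lemmas 3.1 and 3.2. Let $\mathcal F^{(1)}(r)$ be the one-dimensional divergence between $N(r,1)$ and $N(0,1)$, with noise $\eta$ and weight one. Taking $x=re_i$ in (3) gives
$$(W_0)_{ii}\,\mathcal F^{(1)}(r)\ge\lambda r^2.$$
So (14) holds for the one-dimensional noise $\eta$. Taking $r=1$ and using (13) also gives
$$\operatorname{tr}W_0\ge c_\eta\,\lambda d.\tag{15}$$

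**Step 1: a critical point of the divergence.** For compactly supported laws $q,p$ on $\mathbb R$, put $G(t)=\mathrm{KL}(q_{e^t}\|p_{e^t})$. After rescaling, the two densities have the form $\mathbb E\,\eta(y-uX)$ with $u=e^{-t}$. For bounded $u$, their log ratio is $O(1+|U'(y)|)$. The first two $u$-derivatives of the KL integrand are $O(\rho_{a/2}(y))$ by (F1). So $G$ is $C^2$ and $G(\infty)=0$.

We claim that some pair $q,p$ has a point $t_*$ with
$$G(t_*)>0,\qquad G'(t_*)=0.\tag{16}$$
It suffices to find $t_1<t_2$ with $G(t_1)<G(t_2)$, since then $G$ has an interior maximum on $[t_1,\infty)$.

If $H(u)$ fails to be nondecreasing in $|u|$ on one of the half-lines, take $q=\delta_{\pm1}$ and $p=\delta_0$, for which $G(t)=H(\pm e^{-t})$.

Otherwise (14) gives $H(u)\ge cu^2$, and hence $U(u)\ge c'u^2$, for all large $|u|$. So $M(\zeta)=\mathbb Ee^{-\zeta Z}$ is entire of order at most two. Since $Z$ is not Gaussian, Hadamard's theorem gives a zero $\zeta=\alpha+i\xi$, necessarily with $\xi\ne0$. Choose $\sigma_1>1$ with $M(\sigma_1\zeta)\ne0$.

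Fix a nonzero real $\chi\in C_c^\infty(\mathbb R)$. Put
$$v_n(x)=\chi(x/n)\operatorname{Re}e^{\zeta x},\qquad P_N(x)=e^{2\alpha x}\,1_{[-N,N]}(x),$$
where $[-N,N]$ contains the support of $v_n$. Let $p=P_N/\|P_N\|_1$ and $f=v_n/P_N$. Then
$$\|P_N\|_1\,\mathbb V\big(m_f(Y,\sigma)\big)=\int\frac{(v_n*\eta_\sigma)^2}{P_N*\eta_\sigma}\,dy-\frac{(\int v_n)^2}{\|P_N\|_1}.$$
As $N\to\infty$, the last term vanishes and $P_N*\eta_\sigma$ increases to $e^{2\alpha y}M(2\sigma\alpha)$. By dominated convergence, the right side tends to
$$\frac1{M(2\sigma\alpha)}\int\Big(\operatorname{Re}\Big[e^{i\xi y}\,\mathbb E\,e^{-\sigma\zeta Z}\chi\Big(\frac{y-\sigma Z}n\Big)\Big]\Big)^2dy.$$
Divide by $n$ and let $n\to\infty$. Continuity of translation in $L^2$ and the Riemann–Lebesgue lemma give the limit
$$\frac{|M(\sigma\zeta)|^2\,\|\chi\|_2^2}{2M(2\sigma\alpha)}.$$
This is zero at $\sigma=1$ and positive at $\sigma_1$. So for suitable $n$ and $N$, the variance of $m_f$ is strictly larger at $\sigma_1$ than at $1$.

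For $q=(1+\theta(f-\mathbb Ef))p$ we have $\mathrm{KL}(q_\sigma\|p_\sigma)=\frac12\theta^2\,\mathbb V(m_f)+O(\theta^3)$. A small $\theta$ proves (16).

Fix one pair satisfying (16). This choice, and every constant below, depends only on $\eta$.

**Step 2: products.** Let $B_1,\dots,B_d$ be independent fair bits. Let $q^B$ be the product law whose $i$th factor is $q$ if $B_i=1$ and $p$ otherwise. Apply (5) to $q^B$, $p^{\otimes d}$ and $W_0$, and average over $B$.

Write $l=\log(q_\sigma/p_\sigma)$ for the one-dimensional log ratio. Then
$$S=\sum_iB_i\,l(Y_i),\qquad\Gamma:=\sigma\nabla S=\big(B_i\,\sigma l'(Y_i)\big)_{i\le d}.$$
For $t=\log\sigma$ in a fixed neighbourhood of $t_*$, the following hold.

- The summands of $S$ are i.i.d., with mean $G(t)/2$ and bounded variance, by (F1).
- The coordinates of $\Gamma$ are i.i.d. They are bounded, because $U'$ is Lipschitz and the supports are compact.
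- The variance of $\Gamma_i$ is at least $\frac14\mathbb E_{q_\sigma}(\sigma l')^2\ge c$, because $G(t_*)>0$.

Let $|t-t_*|\le cd^{-1/4}$ and $L_0=dG(t_*)/2$. By (16), $|\mathbb ES-L_0|\le C\sqrt d$. So the event $E=\{|S-L_0|\le K\sqrt d\}$ has probability at least $1-C/K^2$.

For every $v\in\mathbb R^d$, independence gives
$$\mathbb E(v\cdot\Gamma)^2\ge c|v|^2,\qquad\mathbb E(v\cdot\Gamma)^4\le C\big(\mathbb E(v\cdot\Gamma)^2\big)^2.$$
For a large fixed $K$, Cauchy–Schwarz on $E^c$ yields $\mathbb E[(v\cdot\Gamma)^21_E]\ge c|v|^2/2$. Diagonalizing $W_0$ gives
$$\mathbb E\big[|\Gamma|_{W_0}^21_E\big]\ge c\operatorname{tr}W_0.$$

Integrate (5) over $|L-L_0|\le K\sqrt d+1$. On $E$, the integral of $k(S-L)$ is at least $\int_{-1}^1k>0$. Using (15),
$$C\sqrt d\,\Lambda\ \ge\ c\,d^{-1/4}\operatorname{tr}W_0\ \ge\ c\,\lambda\,d^{3/4}.$$
Thus $16/e(W)^2\ge\Lambda/\lambda\ge cd^{1/4}$. ∎

### A.7 Proof of Theorem 3.7(b)

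**Sufficiency.** Case (G) is Theorem 3.4(a). Under (P), take $W=I_{d+1}$. The function $\Psi$ is bounded, so Lemma 3.5 gives the upper bound in (2). For the lower bound, use (12) with a compactly supported $\chi$, and apply Cauchy–Schwarz and Lemma 3.5 to $b=(z\chi,\chi)$.

**Necessity.** Let $e(W)>0$, and take $W_0$ from Lemma 3.2. If its last diagonal entry is zero, then $W_0$ is spatial. In that case (14) holds, and the proof of Theorem 3.4(c) gives (G).

Otherwise $W_0\succeq c\,\ell\ell^\top$ for some $\ell=(v,1)$ and $c>0$. Regard $R$ and $V$ as functions of the radius. Apply (5) to $q=\delta_x$ and $p=\delta_0$, with $r=|x|\ge2$. With $z=x/\sigma+Z$,
$$S=U(z)-U(Z),\qquad DS=\Psi(Z)-\Psi(z).$$
Restrict to $1\le\sigma\le r$ and to the event $\{|Z|\le1,\ Z\cdot x\ge0\}$, which has a fixed positive probability. There $r/\sigma\le|z|\le r+1$. Since $|\nabla U(z)|=R(z)/|z|$ and $\sqrt V$ is Lipschitz,
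$$|\ell\cdot DS|\ge\tfrac12R(r/\sigma)-C,\qquad-C\le S\le C(1+V(r)).$$
Integrate (5) over $L$ in this range of $S$, enlarged by one at each end. This gives
$$\int_1^rR(s)^2\,\frac{ds}s\le C\big(\log r+V(r)\big).$$
Since $V(r)-V(1)=\int_1^rR(s)\,ds/s$, Cauchy–Schwarz gives
$$(V(r)-V(1))^2\le C\log r\,\big(\log r+V(r)\big).$$
Hence $V(r)=O(\log r)$, and the nondecreasing function $R$ is bounded. The bound $\eta\le C\rho_a$ along the diagonal shows that the limit of $R$ is at least $d(1+a)$. This is (P). ∎

### A.8 Proof of Proposition 3.8

Let $B$ be the ball of radius $2$ about the origin, and let $B'$ be a unit ball centred at distance $10$ from the origin. Put $P=1_{B'}+\varepsilon1_B$, and let $p$ be its normalization. We use three kinds of test function:

- a fixed nonzero $f\in C_c^\infty(\{|x|<1\})$ with $\int f=0$;
- the functions $g_j$ of the form $1_B\cos(nx_i)$ or $1_B\sin(nx_i)$, for a large $n$;
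- the functions $h_l$ of the form $1_{B'}$ times a monomial of degree at most two.

We claim that at every point of $\mathbb H$, for every $v\in\mathbb R^d$,
$$|v\cdot\nabla m_f|^2\le\frac C{n^2}\sum_j|v\cdot\nabla m_{g_j}|^2+C_n\,\varepsilon^2\sum_l|v\cdot\nabla m_{h_l}|^2.\tag{17}$$

**Near the support of $f$.** Let $|y|\le\frac32$ and $\sigma\le\sigma_n$. Here $\sigma_n$ is chosen so small that $\phi*\eta_\sigma$ is within $\frac12$ of $\phi$ in $C^1(\{|y|\le\frac32\})$ for each $\phi\in\{1_B,f,g_j\}$. The logarithmic gradient of $1_{B'}*\eta_\sigma$ is at most $d+\nu$ in this region. So $|\nabla\log P_\sigma|\le C$, uniformly in $n$ and $\varepsilon$.

For $\phi$ supported in $B$,
$$P_\sigma\nabla m_\phi=\varepsilon\big(\nabla(\phi*\eta_\sigma)-(\phi*\eta_\sigma)\nabla\log P_\sigma\big).$$
For $\phi=f$ this is $O(\varepsilon)$. Since $\sum_j|v\cdot\nabla g_j|^2=n^2|v|^2$, for large $n$ we have
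$$\sum_j|v\cdot P_\sigma\nabla m_{g_j}|^2\ge\varepsilon^2(n-C)^2|v|^2.$$
This proves (17) in this region.

**Elsewhere.** The explicit form of the kernel gives
$$v\cdot P_\sigma\nabla m_\phi=\int\phi(x)\,\Pi(x)\,\big(\sigma^2+|y-x|^2\big)^{-(d+\nu)/2-1}P(x)\,dx,$$
where $\Pi$ is a polynomial of degree at most two that does not depend on $\phi$. Let $\|\Pi\|$ be the Euclidean norm of its coefficients, and put $K_0=(1+\sigma^2+|y|^2)^{-(d+\nu)/2-1}$.

The power in the integrand is at most $C_nK_0$ on the support of $f$, and at least $cK_0$ on $B'$. So the integral is at most $C_n\varepsilon K_0\|\Pi\|$ in absolute value for $\phi=f$. For $\phi=\Pi1_{B'}$, which is a linear combination of the $h_l$, it is at least $cK_0\|\Pi\|^2$. Cauchy–Schwarz gives
$$\sum_l|v\cdot P_\sigma\nabla m_{h_l}|^2\ge c\,K_0^2\|\Pi\|^2.$$
This proves (17).

**Conclusion.** Let $W$ be spatial with $e=\inf_\phi\operatorname{eff}(W;p,\phi)>0$. By the one-density step of Appendix A.1, all quotients $Q_p(\phi)/\mathbb V_p(\phi)$ lie in $[e\Lambda(p)/4,\Lambda(p)]$. We have $\mathbb V_p(f)\ge c\varepsilon$, $\mathbb V_p(g_j)\le C\varepsilon$ and $\mathbb V_p(h_l)\le C$.

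Since (17) is an inequality between quadratic forms in $v$, it can be integrated against $W\,d\mu_p$. This gives
$$e\le Cn^{-2}+C_n\varepsilon .$$
Choose $n$ large and then $\varepsilon$ small. Neither choice depends on $W$. ∎
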